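\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Outage Capacity Theorem for Gaussian MIMO Slow Fading Channels with Arbitrary State Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We consider the single-user multiple-input multiple-output (MIMO) slow fading channel with additive white Gaussian noise, a power constraint on each codeword, and an arbitrarily distributed state that the transmitter does not know. Ezzine, Wiese, Deppe and Boche bounded its $\eta$-outage transmission capacity from both sides and gave conditions under which the bounds agree. We give a short, self-contained proof of their theorem. The proof shows that their upper bound is the capacity for every $0\le\eta<1$, even if the receiver does not know the state. It rests on the fact that, in every state, the rows of the received matrix lie in the span of the rows of the codeword and of the noise. As a result, one state-independent event guarantees correct decoding in all non-outage states, and the state space need not be truncated or quantized. Combined with the Ahlswede--Csisz\'ar theorem for noiseless links, the result also gives the outage common randomness capacity of a finite-alphabet two-source model with one-way communication over this channel and no local randomness.
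\end{abstract}

\begin{IEEEkeywords}
Outage transmission capacity, MIMO slow fading channels, universal decoding, common randomness
\end{IEEEkeywords}

\section{Introduction}
Two terminals that observe correlated sources can use a communication link to agree on a random variable. Such common randomness (CR) is a resource for identification via channels \cite{AD}, among other tasks. Ahlswede and Csisz\'ar \cite{AC} found the best rate of CR generation when the link is noiseless. To carry their result over to a wireless link, one has to know at what rate that link delivers every message reliably.

On a slow fading link the gain is drawn once and stays fixed for the whole block. One therefore allows the code to fail on a set of gains of probability at most $\eta$. The resulting $\eta$-outage capacity goes back to Ozarow, Shamai and Wyner \cite{OSW} and, for multiple-input multiple-output (MIMO) channels, to Telatar \cite{Tel}. Ezzine, Wiese, Deppe and Boche \cite[Theorem~1]{EWDB} proved that, for Gaussian noise and any gain distribution, it lies between two quantities $l(\eta)$ and $u(\eta)$. These agree for all but countably many $\eta$, and for all $\eta$ if the gain has an almost everywhere positive density. Their earlier conference paper \cite{ITW} states that the capacity always equals $u(\eta)$, and states the corresponding CR formula. In \cite{EWDB} only the bounds are asserted for general MIMO channels.

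The lower bound is the hard part. The error criterion takes the maximum over the messages \emph{separately in each state}. Random coding followed by expurgation does not give this directly, because the codewords to be removed may change with the state. The issue does not arise in \cite{EGL,YDKP,HY}, where the error probability is averaged over the state.

The proofs in \cite{EWDB,ITW} deal with it through a compound channel theorem. In \cite{EWDB}, which follows Root and Varaiya \cite{RV}, the input covariance is made non-singular, and large gains are reduced to bounded ones by degradedness. The bounded gains are replaced by a finite net, to which a compound version of Feinstein's lemma is applied. Exponential tail bounds for the information density and for the input and output powers, together with a likelihood ratio estimate, then extend the code from the net to the other gains. Deterministic codes for a continuum of channels are also obtained from finite subfamilies in \cite{CLB} and, in the study of error exponents, in \cite{EF}.

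Our main contribution is a proof that needs none of these steps. If $\mbf t$ is sent and the noise is $\bxi$, the row space of the output $\mbf g\mbf t+\bxi$ is contained in the span of the rows of $\mbf t$ and $\bxi$. This span does not depend on the gain $\mbf g$, and its dimension is bounded as the block-length grows. A competing codeword that is far from it is far from the output in every state. One ordinary expurgation thus serves all non-outage states at once. The only probabilistic estimates required are the weak law of large numbers and a moment bound for a beta variable. The argument gives the capacity $u(\eta)$ for every $0\le\eta<1$ and does not use the state at the receiver. As an application, we deduce the CR theorem \cite[Theorem~3]{EWDB} for finite-alphabet sources, again with equality in the upper bound.

Several ingredients are known. Our decoding statistic is Wilks's lambda, the product of the squared sines of the principal angles between two subspaces. Yang, Durisi, Koch and Polyanskiy \cite{YDKP} used this statistic, and its law as a product of beta variables, for the present channel. Its negative logarithm is, up to normalization, the empirical mutual information of Lomnitz and Feder \cite{LF}, who proved a tail bound of the type of Lemma~\ref{lem:tail}. The decoder is thus a Gaussian form of Goppa's maximum mutual information decoder (see \cite{CK}). Our converses are the usual Fano arguments, as in \cite{EWDB}, and Lemma~\ref{lem:max} shortens a compactness argument from \cite{ITW}. The step that we have not found in earlier work is the comparison of competing codewords with the span of the sent codeword and the noise.

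\textit{Paper Outline:} Section~\ref{sec:model} contains the model and the statements. Section~\ref{sec:main} derives the outage capacity theorem from an auxiliary coding theorem, and Section~\ref{sec:cr} treats CR generation. The coding theorem is proved in Section~\ref{sec:code}, and Section~\ref{sec:end} concludes. Sections~\ref{sec:main} and~\ref{sec:code} make up the whole proof of the main theorem.

\textit{Notation:} Logarithms, entropy $H$, differential entropy $h$ and mutual information $I$ are to base~2. We write $\mbf A^H$ for the conjugate transpose of $\mbf A$, $\langle\mbf A\rangle$ for its row space, and $[\mbf A;\mbf B]$ for $\mbf A$ stacked on top of $\mbf B$. The relation $\mbf A\preceq\mbf B$ means that $\mbf B-\mbf A$ is positive semi-definite, and $\dist$ is Euclidean distance. A random matrix is \emph{standard Gaussian} if its entries are independent, circularly symmetric complex Gaussian variables of variance~1.

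\section{System Model, Definitions and Results}\label{sec:model}
\subsection{System Model}
We use the model of \cite{EWDB}. Fix $P,\sigma>0$ and the numbers $N_T$ and $N_R$ of transmit and receive antennas. The channel $W_{\mbf G}$ maps an input block $\mbf t\in\mbb C^{N_T\times n}$ to
\[
\mbf Z=\mbf G\mbf t+\bxi\in\mbb C^{N_R\times n}.
\]
Here $\bxi/\sigma$ is standard Gaussian, and the gain $\mbf G\in\mbb C^{N_R\times N_T}$ is independent of $\bxi$. Both terminals know the law of $\mbf G$, and only the receiver sees its value. Inputs must satisfy
\begin{equation}\label{eq:power}
\tr(\mbf t\mbf t^H)\le nP.
\end{equation}
All decoders are assumed to be jointly measurable in their arguments.

\begin{definition}
A code $\Gamma$ of block-length $n$ and size $\lVert\Gamma\rVert$ consists of codewords $\mbf t_m$, $1\le m\le\lVert\Gamma\rVert$, satisfying \eqref{eq:power} and, for each gain $\mbf g$, pairwise disjoint decoding regions $\mc D_m^{(\mbf g)}\subseteq\mbb C^{N_R\times n}$. Its maximum error probability in state $\mbf g$ is
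\[
e(\Gamma,\mbf g)=\max_m\ \mbb P\big[\mbf g\mbf t_m+\bxi\notin\mc D_m^{(\mbf g)}\big].
\]
\end{definition}

\begin{definition}
Let $0\le\eta<1$. A rate $R$ is \emph{achievable} at outage level $\eta$ if, for all $\theta,\delta>0$ and all sufficiently large $n$, some code $\Gamma_n$ of block-length $n$ satisfies
\begin{equation}\label{eq:ach}
\tfrac1n\log\lVert\Gamma_n\rVert\ge R-\delta,\qquad \mbb P[e(\Gamma_n,\mbf G)\le\theta]\ge1-\eta.
\end{equation}
The supremum of these rates is the \emph{$\eta$-outage transmission capacity} $C_\eta=C_\eta(P,W_{\mbf G})$.
\end{definition}

For CR generation, the transmitter observes $X^n$ and the receiver observes $Y^n$. The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ on a finite set $\mc X\times\mc Y$, and are independent of $(\mbf G,\bxi)$. In a protocol, the transmitter computes from $X^n$ a value $K\in\mc K$ and an input $\mbf T$ satisfying \eqref{eq:power}. The receiver computes $L\in\mc K$ from $Y^n$ and the channel output. All these maps are deterministic. Our proofs apply whether or not $L$ may also depend on $\mbf G$.

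\begin{definition}
The \emph{$\eta$-outage CR capacity} $C_{\eta,CR}$ is the largest $\rho$ for which there is a constant $c\ge0$ such that, for all $\alpha,\delta>0$ and all sufficiently large $n$, some protocol satisfies
\begin{equation}\label{eq:cr}
\mbb P\big[\mbb P[K\ne L\mid\mbf G]\le\alpha\big]\ge1-\eta,\qquad|\mc K|\le2^{cn},\qquad\tfrac1nH(K)>\rho-\delta.
\end{equation}
\end{definition}

\subsection{Main Results}
Let $\mc Q_P$ be the compact set of positive semi-definite $N_T\times N_T$ matrices of trace at most $P$. For positive semi-definite $\mbf Q$, put
\[
f(\mbf g,\mbf Q)=\log\det\big(\mbf I+\sigma^{-2}\mbf g\mbf Q\mbf g^H\big),\qquad p(\mbf Q,R)=\mbb P[f(\mbf G,\mbf Q)<R].
\]
With $F(R)=\inf_{\mbf Q\in\mc Q_P}p(\mbf Q,R)$, the bounds of \cite{EWDB} are
\[
l(\eta)=\sup\{R\ge0:F(R)<\eta\},\qquad u(\eta)=\sup\{R\ge0:F(R)\le\eta\}.
\]
We set $\sup\varnothing=0$. Since $F(0)=0$, this convention affects only $l(0)$.

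\begin{theorem}\label{thm:main}
Let $\mbf G$ have any distribution.
\begin{enumerate}
\item For every $0\le\eta<1$,
\[
l(\eta)\le C_\eta=u(\eta)=\max\Big\{R:\min_{\mbf Q\in\mc Q_P}\mbb P[f(\mbf G,\mbf Q)<R]\le\eta\Big\}.
\]
\item The function $\eta\mapsto C_\eta$ has at most countably many discontinuities. For $0<\eta<1$ we have $l(\eta)=\lim_{\eta'\uparrow\eta}C_{\eta'}$, so that $l(\eta)=C_\eta=u(\eta)$ if $\eta$ is a point of continuity.
\item Suppose that $\mbf G$ falls in every non-empty open set with positive probability, as it does when it has an almost everywhere positive density. Then $l(\eta)=C_\eta=u(\eta)$ for every $0\le\eta<1$.
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:main}, which contains \cite[Theorem~1]{EWDB}, in Section~\ref{sec:main}.

\begin{remark}
At $\eta=0$, the continuity clause of \cite[Theorem~1]{EWDB} cannot refer to one-sided continuity: for a constant $\mbf G\ne\mbf 0$, the capacity is a positive constant on $[0,1)$, while the set defining $l(0)$ is empty. If we put $C_\eta=0$ for $\eta<0$, where no rate is achievable, then part~2 holds trivially at $\eta=0$ as well. Part~1 determines $C_0$ in either case.
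\end{remark}

\begin{remark}
For $N_T=1$ we have $f(\mbf g,Q)=\log(1+Q\lVert\mbf g\rVert^2/\sigma^2)$, so $Q=P$ is optimal. Part~1 then covers the cases of \cite[Theorem~2]{EWDB}: $C_\eta=\log(1+P\gamma_0/\sigma^2)$, where $\gamma_0=\max\{\gamma:\mbb P[\lVert\mbf G\rVert^2<\gamma]\le\eta\}$.
\end{remark}

For $r\ge0$, let $\varphi(r)$ be the maximum of $I(U;X)$ over all finitely valued $U$ such that $U-X-Y$ is a Markov chain and $I(U;X)-I(U;Y)\le r$.

\begin{theorem}\label{thm:cr}
For every finite-alphabet source $(X,Y)$, every distribution of $\mbf G$ and every $0\le\eta<1$, we have $C_{\eta,CR}=\varphi(u(\eta))$.
\end{theorem}
We prove Theorem~\ref{thm:cr} in Section~\ref{sec:cr}. Since $\varphi$ is non-decreasing, it contains the bounds $\varphi(l(\eta))\le C_{\eta,CR}\le\varphi(u(\eta))$ of \cite[Theorem~3]{EWDB}.

\subsection{Auxiliary Result}
The direct parts use the following coding theorem. In it, $\mbf Q$ may be singular and the gains need not be bounded.

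\begin{theorem}\label{thm:code}
Let $\mbf Q\in\mc Q_P$, $R\ge0$ and $\theta,\delta>0$. For all sufficiently large $n$ there is a code $\Gamma_n$, with decoding regions that do not depend on the gain, such that $\frac1n\log\lVert\Gamma_n\rVert\ge R-\delta$ and
\[
e(\Gamma_n,\mbf g)\le\theta\quad\text{for every }\mbf g\text{ with }f(\mbf g,\mbf Q)\ge R.
\]
\end{theorem}
We prove Theorem~\ref{thm:code} from first principles in Section~\ref{sec:code}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\subsection{Direct Proof}\label{sec:direct}
\begin{lemma}\label{lem:max}
The infimum defining $F(R)$ is attained. For $0\le\eta<1$, the number $u(\eta)$ is finite, and $p(\mbf Q_\eta,u(\eta))\le\eta$ for some $\mbf Q_\eta\in\mc Q_P$.
\end{lemma}
\begin{proof}
If $(\mbf Q_i,R_i)\to(\mbf Q,R)$ and $f(\mbf g,\mbf Q)<R$, then $f(\mbf g,\mbf Q_i)<R_i$ for large $i$. By Fatou's lemma, $p$ is lower semicontinuous, so its infimum over $\mc Q_P$ is attained. Hence $u(\eta)$ is the supremum of $R$ over the closed set
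\[
\{(\mbf Q,R)\in\mc Q_P\times[0,\infty):p(\mbf Q,R)\le\eta\}.
\]
This set contains $(\mbf 0,0)$. It is bounded, because $\mbf Q\preceq P\mbf I$ gives $p(\mbf Q,R)\ge p(P\mbf I,R)$, which tends to $1$ as $R\to\infty$. The supremum is therefore attained.
\end{proof}

Apply Theorem~\ref{thm:code} with $\mbf Q=\mbf Q_\eta$ and $R=u(\eta)$. The resulting codes have rate at least $u(\eta)-\delta$ and satisfy
\[
\mbb P[e(\Gamma_n,\mbf G)\le\theta]\ge\mbb P[f(\mbf G,\mbf Q_\eta)\ge u(\eta)]\ge1-\eta.
\]
Thus $u(\eta)$ is achievable, and $C_\eta\ge u(\eta)\ge l(\eta)$.

\subsection{Converse Proof}
\begin{lemma}\label{lem:conv}
Let $\mbf T$ be a finitely valued input that satisfies \eqref{eq:power} and is independent of $\bxi$. If $nr\le I(\mbf T;\mbf g\mbf T+\bxi)$ for all $\mbf g$ in a set that contains $\mbf G$ with probability at least $1-\eta$, then $r\le u(\eta)$.
\end{lemma}
\begin{proof}
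The matrix $\mbf Q=\frac1n\mbb E[\mbf T\mbf T^H]$ lies in $\mc Q_P$. Fix $\mbf g$, and let $\mbf Z=\mbf g\mbf T+\bxi$ and $\mbf\Sigma=\frac1n\mbb E[\mbf Z\mbf Z^H]=\sigma^2\mbf I+\mbf g\mbf Q\mbf g^H$. The relative entropy of $\mbf Z$ with respect to $n$ independent $\mc N_{\mbb C}(\mbf 0,\mbf\Sigma)$ columns is non-negative, which says that $h(\mbf Z)\le n\log\det(\pi\mathrm e\mbf\Sigma)$. Subtracting $h(\bxi)=nN_R\log(\pi\mathrm e\sigma^2)$ gives
\begin{equation}\label{eq:mi}
I(\mbf T;\mbf g\mbf T+\bxi)\le nf(\mbf g,\mbf Q).
\end{equation}
The hypothesis now yields $p(\mbf Q,r)\le\eta$, so $r\le u(\eta)$.
\end{proof}

Let $R$ be achievable, let $\Gamma_n$ satisfy \eqref{eq:ach} with $\theta<1$, and let $\mbf T$ be the codeword of a uniformly distributed message. Whenever $e(\Gamma_n,\mbf g)\le\theta$, Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-\theta)\,n(R-\delta)-1\le I(\mbf T;\mbf g\mbf T+\bxi).
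\end{equation}
By Lemma~\ref{lem:conv}, $(1-\theta)(R-\delta)-1/n\le u(\eta)$. Letting $n\to\infty$ and then $\theta,\delta\to0$ gives $R\le u(\eta)$. Hence $C_\eta=u(\eta)$. The maximum and the minimum in part~1 exist by Lemma~\ref{lem:max}, so part~1 is proved.

\subsection{Equality of the Bounds at Points of Continuity}
The function $C_\eta=u(\eta)$ is non-decreasing, so it has at most countably many discontinuities. For $\eta>0$, the set $\{F<\eta\}$ is the union of the sets $\{F\le\eta'\}$ over $0\le\eta'<\eta$. Taking suprema gives $l(\eta)=\lim_{\eta'\uparrow\eta}u(\eta')$. This proves part~2.

\subsection{Equality of the Bounds for a Gain with Full Support}
Suppose that $l(\eta)<R<u(\eta)$. The continuous function $f(\cdot,\mbf Q_\eta)$ vanishes at $\mbf 0$. It also takes a value at least $u(\eta)$, because $p(\mbf Q_\eta,u(\eta))<1$. So the open set $\{\mbf g:R<f(\mbf g,\mbf Q_\eta)<u(\eta)\}$ is non-empty, and by assumption it has positive probability. Therefore
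\[
F(R)\le p(\mbf Q_\eta,R)<p(\mbf Q_\eta,u(\eta))\le\eta,
\]
which contradicts $R>l(\eta)$. This proves part~3.\qed

\section{Proof of Theorem \ref{thm:cr}}\label{sec:cr}
This section uses two published facts that concern the source alone.
\begin{itemize}
\item \emph{The direct theorem for a noiseless link} \cite[Theorem~4.1]{AC}. For $r,\alpha,\delta>0$ and all large $n$, there are functions $K=K(X^n)$, $\mu=\mu(X^n)$ and $L=L(Y^n,\mu)$ such that $\mu$ takes at most $2^{nr}$ values, $\mbb P[K\ne L]\le\alpha$ and $\frac1nH(K)>\varphi(r)-\delta$. We may take $\mc K$ to be the range of $K$, so that $|\mc K|\le|\mc X|^n$.
\item \emph{The cardinality bound} given by the support lemma \cite[Lemma~15.4]{CK}. In the definition of $\varphi$ it suffices to let $U$ take $|\mc X|+1$ values.
\end{itemize}
By the second fact and compactness, the non-decreasing function $\varphi$ is right-continuous. Erasing $U$ independently with probability $1-\beta$ shows that $\varphi(\beta r)\ge\beta\varphi(r)$ for $0<\beta<1$, so $\varphi$ is also left-continuous. Write $u=u(\eta)$.

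\subsection{Direct Proof}
Let $u>0$ and $\alpha,\delta>0$. Choose $0<r<u$ with $\varphi(r)>\varphi(u)-\delta/2$, and take the noiseless scheme with parameters $r,\alpha/2,\delta/2$. Send $\mu$ with a code from Section~\ref{sec:direct} that has rate at least $r$ and $\theta=\alpha/2$. If $e(\Gamma_n,\mbf g)\le\alpha/2$, then $\mu$ is decoded wrongly in state $\mbf g$ with probability at most $\alpha/2$, whatever its distribution. So \eqref{eq:cr} holds with $\rho=\varphi(u)$ and $c=\log|\mc X|$.

Let $u=0$, and let $U$ attain $\varphi(0)$. Then $I(U;X|Y)=I(U;X)-I(U;Y)=0$, so $P_{U|X=x}=P_{U|Y=y}$ whenever $P_{XY}(x,y)>0$. Both terminals can thus compute $V=P_{U|X}(\cdot|X)$ without communication. Taking $K=L=V^n$ achieves the rate $H(V)\ge I(U;V)=I(U;X)=\varphi(0)$.

\subsection{Converse Proof}
Take a protocol satisfying \eqref{eq:cr}. Let $\mbf g$ satisfy $\mbb P[K\ne L\mid\mbf G=\mbf g]\le\alpha$, and put $\mbf Z=\mbf g\mbf T+\bxi$. Data processing and Fano's inequality give
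\[
H(K|Y^n)=I(K;\mbf Z|Y^n)+H(K|Y^n,\mbf Z)\le I(\mbf T;\mbf Z)+1+\alpha cn.
\]
By Lemma~\ref{lem:conv}, $\frac1nH(K|Y^n)\le u+\frac1n+\alpha c$.

The remaining step is a standard single-letterization. Put $U_i=(K,X^{i-1})$, so that $U_i-X_i-Y_i$ is a Markov chain. Given $X^{i-1}$, the block $Y^{i-1}$ is independent of $(K,Y_i)$. Hence
\[
H(K)=I(K;X^n)=\sum_{i=1}^nI(U_i;X_i),\qquad I(K;Y^n)=\sum_{i=1}^nI(K,Y^{i-1};Y_i)\le\sum_{i=1}^nI(U_i;Y_i).
\]
Let $J$ be an independent uniform index in $\{1,\dots,n\}$ and let $U=(U_J,J)$. Then $U-X_J-Y_J$ is a Markov chain, $I(U;X_J)=\frac1nH(K)$ and $I(U;X_J)-I(U;Y_J)\le\frac1nH(K|Y^n)$. Thus $\rho-\delta<\varphi(u+\frac1n+\alpha c)$. Letting $n\to\infty$ and then $\alpha,\delta\to0$ gives $\rho\le\varphi(u)$.\qed

\section{Proof of Theorem \ref{thm:code}}\label{sec:code}
\subsection{Auxiliary Lemmas}
Let $v(\mbf A)=\det(\mbf A\mbf A^H)$. For matrices $\mbf A$ and $\mbf B$ with $n$ columns, each of full row rank, define
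\[
\Lambda(\mbf A,\mbf B)=\frac{v([\mbf B;\mbf A])}{v(\mbf A)\,v(\mbf B)}.
\]
A small value indicates that the two row spaces come close to each other.

\begin{lemma}\label{lem:mono}
We have $0\le\Lambda(\mbf A,\mbf B)\le1$. If $\langle\mbf B'\rangle\subseteq\langle\mbf B\rangle$, then $\Lambda(\mbf A,\mbf B')\ge\Lambda(\mbf A,\mbf B)$.
\end{lemma}
\begin{proof}
Let $\mbf a_j$ be the $j$th row of $\mbf A$, and let $\mc V_j$ be the span of the rows before it. Gram--Schmidt orthogonalization gives $v(\mbf A)=\prod_j\dist^2(\mbf a_j,\mc V_j)$. The same formula for $[\mbf B;\mbf A]$ yields
\begin{equation}\label{eq:prod}
\Lambda(\mbf A,\mbf B)=\prod_j\frac{\dist^2(\mbf a_j,\langle\mbf B\rangle+\mc V_j)}{\dist^2(\mbf a_j,\mc V_j)}.
\end{equation}
Both claims follow, since enlarging a subspace cannot increase the distance to it.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\mbf B\in\mbb C^{k\times n}$ be fixed and of rank $k\ge1$, let $\mbf A\in\mbb C^{N_T\times n}$ be standard Gaussian, and suppose that $q=n-k-N_T>0$. Then for every $\tau>0$,
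\[
\mbb P[\Lambda(\mbf A,\mbf B)\le\tau]\le n^{kN_T}\tau^{q}.
\]
\end{lemma}
\begin{proof}
Condition on the first $j-1$ rows of $\mbf A$. The orthogonal complements of $\langle\mbf B\rangle+\mc V_j$ and of $\mc V_j$ are nested, and almost surely have dimensions $a=n-k-j+1$ and $a+k$. In an orthonormal basis adapted to them, the squared moduli $w_1,\dots,w_{a+k}$ of the coordinates of $\mbf a_j$ are independent unit exponentials. The $j$th factor in \eqref{eq:prod} equals $(w_1+\dots+w_a)/(w_1+\dots+w_{a+k})$, so it has the beta density
\[
\frac{a(a+1)\cdots(a+k-1)}{(k-1)!}\,x^{a-1}(1-x)^{k-1}\le n^kx^q,\qquad0<x<1.
\]
Here we used $a+k-1\le n$ and $a-1\ge q$. The $(-q)$th power of this factor thus has conditional mean at most $n^k$. Taking the rows in turn gives $\mbb E[\Lambda(\mbf A,\mbf B)^{-q}]\le n^{kN_T}$, and the lemma follows from Markov's inequality.
\end{proof}

\subsection{Construction of the Code}
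Dividing the output and the gain by $\sigma$, we may assume $\sigma=1$. We may also assume $\theta<1$, and $\delta<R$ since otherwise one codeword suffices. Set
\[
k=N_T+N_R,\qquad M=\lceil2^{n(R-\delta)}\rceil,\qquad\kappa=2^{\delta/(6N_R)},\qquad\tau=2^{-R+\delta/2}.
\]

\subsubsection{An event that does not involve the gain}
Let $\mbf S_1,\dots,\mbf S_{2M}\in\mbb C^{N_T\times n}$ be standard Gaussian, independent of each other and of the noise $\bxi$. Put $\mbf B_m=[\bxi;\mbf S_m]\in\mbb C^{k\times n}$, and let $\mc E_m$ be the event that
\begin{gather}
\kappa^{-1}\mbf I\preceq\tfrac1n\mbf B_m\mbf B_m^H\preceq\kappa\mbf I,\label{eq:typ}\\
\Lambda(\mbf S_j,\mbf B_m)>\tau\quad\text{for all }j\ne m.\label{eq:far}
\end{gather}
By the law of large numbers, the $k\times k$ matrix $\frac1n\mbf B_m\mbf B_m^H$ tends to $\mbf I$ in probability, so \eqref{eq:typ} fails with vanishing probability. By Lemma~\ref{lem:tail}, applied conditionally on $\mbf B_m$, and the union bound, \eqref{eq:far} fails with probability at most
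\[
2M\,n^{kN_T}\tau^{n-k-N_T}=O\big(n^{kN_T}2^{-n\delta/2}\big).
\]
Hence, for large $n$, we have $\mbb P[\mc E_m^c]\le\theta/2$ for all $m$.

\subsubsection{Expurgation}
Fix a realization of $\mbf S_1,\dots,\mbf S_{2M}$, all of full row rank, for which the average over $m$ of $\mbb P[\mc E_m^c]$ is at most $\theta/2$. From now on, probabilities refer to $\bxi$ alone. At least $M$ indices satisfy $\mbb P[\mc E_m^c]\le\theta$. Keep $M$ of them, and define for these
\begin{align*}
\mbf t_m&=\kappa^{-1/2}\mbf Q^{1/2}\mbf S_m,\\
\mc D_m&=\{\mbf z\text{ of full row rank}:\Lambda(\mbf S_m,\mbf z)<\Lambda(\mbf S_j,\mbf z)\text{ for all kept }j\ne m\}.
\end{align*}
The regions $\mc D_m$ are open and pairwise disjoint. For a kept index $m$, condition \eqref{eq:typ} holds for some value of $\bxi$, because $\theta<1$. Its lower right block gives $\mbf S_m\mbf S_m^H\preceq\kappa n\mbf I$. Thus $\tr(\mbf t_m\mbf t_m^H)\le n\tr\mbf Q\le nP$, and we have a code $\Gamma_n$ of rate at least $R-\delta$.

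\subsubsection{Decoding in all states}
Let $m$ be a kept index and suppose that $\mc E_m$ occurs. Let $\mbf g$ be any gain with $f(\mbf g,\mbf Q)\ge R$, and put $\tilde{\mbf g}=\kappa^{-1/2}\mbf g\mbf Q^{1/2}$. The output for message $m$ is
\[
\mbf Z=\bxi+\tilde{\mbf g}\mbf S_m=\begin{pmatrix}\mbf I&\tilde{\mbf g}\end{pmatrix}\mbf B_m.
\]
From \eqref{eq:typ} we get
\[
\bxi\bxi^H\preceq\kappa n\mbf I,\qquad\mbf Z\mbf Z^H\succeq\frac n\kappa\big(\mbf I+\tilde{\mbf g}\tilde{\mbf g}^H\big)\succeq\frac n{\kappa^2}\big(\mbf I+\mbf g\mbf Q\mbf g^H\big),
\]
and both $\bxi$ and $\mbf Z$ have full row rank. Row operations and the bound $\Lambda\le1$ give $v([\mbf Z;\mbf S_m])=v([\bxi;\mbf S_m])\le v(\bxi)v(\mbf S_m)$. The sent codeword therefore satisfies
\[
\Lambda(\mbf S_m,\mbf Z)\le\frac{v(\bxi)}{v(\mbf Z)}\le\kappa^{3N_R}\,2^{-f(\mbf g,\mbf Q)}\le\tau.
\]
On the other hand, $\langle\mbf Z\rangle\subseteq\langle\mbf B_m\rangle$. By Lemma~\ref{lem:mono} and \eqref{eq:far}, every $j\ne m$ satisfies
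\begin{equation}\label{eq:key}
\Lambda(\mbf S_j,\mbf Z)\ge\Lambda(\mbf S_j,\mbf B_m)>\tau.
\end{equation}
So $\mbf Z\in\mc D_m$ whenever $\mc E_m$ occurs, and $e(\Gamma_n,\mbf g)\le\theta$. This proves Theorem~\ref{thm:code}.\qed

\begin{remark}
The compound channel theorem \cite[Theorem~4]{EWDB} also follows, for any non-empty set $\mc G$ of gains. If one code must satisfy $e(\Gamma_n,\mbf g)\le\theta$ for all $\mbf g\in\mc G$, then Theorem~\ref{thm:code}, \eqref{eq:mi} and \eqref{eq:fano} show that the capacity is $\max_{\mbf Q\in\mc Q_P}\inf_{\mbf g\in\mc G}f(\mbf g,\mbf Q)$. The maximum exists because an infimum of continuous functions is upper semicontinuous.
\end{remark}

\section{Conclusion and Discussion}\label{sec:end}
We proved the outage capacity theorem of \cite{EWDB} for the Gaussian MIMO slow fading channel, in the exact form $C_\eta=u(\eta)$ for $0\le\eta<1$, with one random codebook and one expurgation. Inequality \eqref{eq:key} takes the place of the approximation by finitely many channels. It replaces the $N_R$-dimensional row space of the output by an $(N_T+N_R)$-dimensional space that is the same in all states. In the bound of Lemma~\ref{lem:tail}, this costs only a factor polynomial in $n$. The argument relies on the numbers of antennas being fixed and on the gain being constant over the block. We have not examined how far it extends to gains that change within a block.

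\end{document}
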